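# ON ASYMPTOTICALLY OPTIMAL FINITE CONVERGENCE OF GRADIENT PROJECTION PROCESSES TO A SHARP MINIMUM OF A SMOOTH CONVEX PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A problem on the half-line shows what is at stake. Take $f(x)=\gamma x$, $Q=[0,\infty)$, $x^0=R$, and apply the gradient projection method

$$x^{k+1}=\pi_Q(x^k-\alpha\nabla f(x^k)). \tag{1.1}$$

The minimum is reached after $\lceil R/(\alpha\gamma)\rceil$ iterations. If we know only that the gradient is Lipschitz with constant $L$, the usual rule $\alpha<2/L$ makes this number larger than $K/2$, where

$$K=LR/\gamma .$$

One long step would solve this example, but long steps are unsafe for other functions of the same class. How soon can an exact solution be guaranteed?

Antipin [1, Theorem 4], extending a result of Polyak [2], proved that (1.1) with $0<\alpha<2/L$ terminates on every convex problem with an $L$-Lipschitz gradient and a set of sharp minima. Burke and Ferris [3] gave a general termination criterion. These theorems do not count the iterations.

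Restarting an accelerated method [4–6] reduces the count to $O(\sqrt K)$. With the optimal rate for function values [7, 8], restarts give $(4+o(1))\sqrt K$, as we recall in Section 2. Another approach is to make the optimality residual smaller than $\gamma$. Without constraints, the lemniscate method [9] bounds the gradient after $N$ steps by $\varpi^2LR/(N+1)^2$, where $\varpi=2.62\ldots$ Even if carried over to constraints without loss, this bound gives $\varpi\sqrt K$ steps.

Exact complexities are known for approximate minimization of smooth convex and strongly convex functions [10–12]. For sharp problems, a lower bound of square-root order is known in a Gauss–Newton model [13]. We know of no earlier result that determines the leading term for finite convergence under Antipin's hypotheses.

We determine it here. Let $N(K)$ be the least number of steps that guarantees an exact solution under these hypotheses in every dimension. A step is one evaluation of the function and its gradient and one projection. We prove that

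$$\lim_{K\to\infty}\frac{N(K)}{\sqrt K}=c_*,\qquad 1.85<c_*<1.91. \tag{1.2}$$

Here $c_*=\sqrt{u(1)/2}$, where $u$ is the increasing separatrix of the equation

$$\bigl(u-4s(1-s)\bigr)\frac{du}{ds}=4u(4s-1) \tag{1.3}$$

through the point $s=1/4$, $u=3/4$. Numerically, $c_*\approx1.88$.

The upper bound (Theorem 1) is attained by a sequential deterministic process. It needs neither uniqueness of the solution nor the optimal value. It does use $L,R,\gamma$, and it solves auxiliary problems built from stored data; this arithmetic is not counted. The lower bound (Theorem 2) holds in sufficiently high dimension when $Q$ is accessible only through projections. It remains true for randomized processes and with any fixed number of additional projections. We do not estimate the rate of convergence in (1.2).

## 2. A SHARP MINIMUM AND AN ACCELERATED SERIES OF PROJECTIONS

We study the problem

$$x^*\in\operatorname{Argmin}\{f(x):x\in Q\}. \tag{2.1}$$

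The set $Q\subset\mathbb R^n$ is closed and convex. The function $f$ is convex and has an $L$-Lipschitz gradient on $\mathbb R^n$. The solution set $X^*$ is nonempty, $f^*$ is the optimal value, and $d(x)=\operatorname{dist}(x,X^*)$. We are given $x^0\in Q$ and positive numbers $\gamma,R$ such that

$$f(x)-f^*\ge\gamma d(x)\quad(x\in Q),\qquad d(x^0)\le R. \tag{2.2}$$

A *process of $N$ steps* knows $L,R,\gamma,x^0$. It makes at most $N$ evaluations of the pair $(f,\nabla f)$ and at most $N$ projections onto $Q$, one after another, at points of its choice. It then returns a point. Thus $N(K)$ is the least $N$ for which, in every dimension, some deterministic process of $N$ steps returns a point of $X^*$ on every problem (2.1), (2.2). Rescaling $x$ and $f$ shows that this number depends only on $K$.

We shall use the standard inequality [14, Theorem 2.1.5]

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac1{2L}|\nabla f(x')-\nabla f(x)|^2,\qquad x,x'\in\mathbb R^n. \tag{2.3}$$

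Applied to two solutions, it shows that $\nabla f$ has a constant value $\sigma$ on $X^*$ and that $\ell(x)=\langle\sigma,x-x^*\rangle$ does not depend on $x^*\in X^*$. Differentiating (2.2) along the segment from $\pi_{X^*}(x)$ to $x$, we obtain the linearized form of sharpness (cf. [3]):

$$f(x)-f^*\ge\ell(x)\ge\gamma d(x),\qquad x\in Q. \tag{2.4}$$

It follows that process (1.1) with $0<\alpha\le2/L$ satisfies

$$d(x^{k+1})\le\max\{0,\ d(x^k)-\alpha\gamma\}. \tag{2.5}$$

Indeed, put $w=x^k-\alpha(\nabla f(x^k)-\sigma)$. Then $d(w)\le d(x^k)$ by (2.3), and $x^{k+1}=\pi_Q(w-\alpha\sigma)$. If $x^{k+1}\notin X^*$, let $x^*=\pi_{X^*}(x^{k+1})$ and $e=(x^{k+1}-x^*)/d(x^{k+1})$. The projection inequalities for $X^*$ and $Q$, together with (2.4), give

$$d(w)\ge\langle w-x^*,e\rangle\ge\langle x^{k+1}-x^*+\alpha\sigma,e\rangle\ge d(x^{k+1})+\alpha\gamma .$$

At any moment of a process, let $\psi$ be the maximum of the linearizations of $f$ computed so far. Let $P$ be the polyhedron defined by the inequalities $\langle b-\pi_Q(b),x-\pi_Q(b)\rangle\le0$ for all points $b$ projected so far. Then $\psi\le f$ and $P\supset Q$. As the process runs, $\psi$ increases and $P$ shrinks.

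The following series of steps is our building block. It is a version, without strong convexity, of the method of Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [12], and it has the leading constant of [7, 8]. We prove the estimate in the form needed below.

**Lemma 1.** *Let $y\in Q$, $z\in\mathbb R^n$, $0<\lambda\le1$, and let $m\ge1$ be an integer. In $m+2$ steps one can find $v\in Q$ and the value of $f$ at $\hat y=(1-\lambda)y+\lambda v$ so that, for the resulting $P$ and $\psi$,*

$$f(\hat y)\le(1-\lambda)f(y)+\lambda\psi(x)+\frac{L(1-\sqrt{1-\lambda})^2}{m^2}|x-z|^2,\qquad x\in P. \tag{2.6}$$

**Proof.** Dividing $f$ by $L$, we may take $L=1$. For $\kappa>0$ define $a_k>0$ by

$$A_0=1-\lambda,\quad A_{k+1}=A_k+a_k,\quad a_k^2=2\kappa b_k,\quad b_0=A_1,\quad b_k=A_k+A_{k+1}\ \ (k\ge1).$$

By continuity we can choose $\kappa$ so that $A_{m+1}=1$. For $k\ge1$ we have $a_k\ge\sqrt\kappa(\sqrt{A_k}+\sqrt{A_{k+1}})$, that is, $\sqrt{A_{k+1}}-\sqrt{A_k}\ge\sqrt\kappa$. Hence $m\sqrt\kappa\le1-\sqrt{1-\lambda}$.

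Put $\alpha_k=a_k/(2\kappa)=b_k/a_k$, $y_0=y$, $z_0=\pi_Q(z)$. For $k=0,\dots,m$ set

$$x_k=\frac{A_ky_k+a_kz_k}{A_{k+1}},\qquad g_k=\nabla f(x_k),\qquad z_{k+1}=\pi_Q(z_k-\alpha_kg_k),$$

$$p_k=\frac{z_k-z_{k+1}}{\alpha_k},\qquad y_{k+1}=x_k-p_k .$$

Since $b_k\ge A_{k+1}$, the vector $(A_{k+1}y_{k+1}-A_ky_k)/a_k$ lies on the segment $[z_k,z_{k+1}]\subset Q$. Thus $\hat y=y_{m+1}$ has the required form.

Let $l_k$ be the linearization of $f$ at $x_k$, and put

$$G_k=\langle g_k,p_k\rangle-\tfrac12|p_k|^2,\qquad F_0=f(y),\qquad F_{k+1}=f(x_k)-G_k\ge f(y_{k+1}).$$

The vector $\nu_k=p_k-g_k$ satisfies $\langle\nu_k,x-z_{k+1}\rangle\le0$ for $x\in P$. Therefore

$$\begin{aligned}a_k\langle g_k,z_k-x\rangle&\le b_k\langle g_k,p_k\rangle+a_k\langle p_k,z_{k+1}-x\rangle\\&=b_kG_k+\kappa\bigl(|z_k-x|^2-|z_{k+1}-x|^2\bigr).\end{aligned}$$

Together with $A_{k+1}f(x_k)=A_kl_k(y_k)+a_kl_k(z_k)$, this gives

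$$A_{k+1}F_{k+1}\le A_kl_k(y_k)+(b_k-A_{k+1})G_k+a_k\psi(x)+\kappa\bigl(|z_k-x|^2-|z_{k+1}-x|^2\bigr). \tag{2.7}$$

The first two terms on the right add up to at most $A_kF_k$. For $k=0$ this follows from convexity. For $k\ge1$, inequality (2.3) with $x=x_k$, $x'=x_{k-1}$ gives

$$l_k(y_k)\le f(x_{k-1})-\langle g_k,p_{k-1}\rangle-\tfrac12|g_k-g_{k-1}|^2=F_k-\tfrac12|g_k+\nu_{k-1}|^2,$$

while $\langle\nu_{k-1},p_k\rangle\ge0$ gives $G_k\le\frac12|g_k+\nu_{k-1}|^2$. Summing (2.7), we obtain (2.6). $\square$

Suppose that $d(y)\le r$. Lemma 1 with $\lambda=1$, $z=y$, $m=\lceil2\sqrt{Lr/\gamma}\rceil$ and $x=\pi_{X^*}(y)$ yields $d(\hat y)\le r/4$. We repeat this until the bound on the distance is at most $\gamma/L$, and then make one step (1.1) with $\alpha=1/L$. By (2.5), this *restart process* finds a solution in at most

$$4\sqrt{Lr/\gamma}+O\bigl(\log(2+Lr/\gamma)\bigr) \tag{2.8}$$

steps. We shall use it only at the end, when $r$ is small.

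## 3. THE FUNCTION OF REMAINING TIME

We first explain informally where (1.3) comes from; the proofs do not rely on this paragraph. Let $\gamma=1$, and write the error in the function as $Y+\rho$, where $\rho$ is the distance to the solution. Suppose that each gradient opens a new orthogonal direction, with slope $g$ along it. Then one step lowers $Y$ by about $g^2/L$ and $\rho^2$ by about $(Y+\rho)^2/g^2$. The product of these decrements does not depend on $g$. If $\sqrt L$ steps make one unit of time, we get

$$2\rho\,\dot\rho\,\dot Y=(Y+\rho)^2. \tag{3.1}$$

The longest duration $T(Y,\rho)$ of such a motion should satisfy the Hamilton–Jacobi equation

$$2(Y+\rho)^2\,T_YT_\rho=\rho, \tag{3.2}$$

where subscripts denote partial derivatives. We now construct a solution.

**Lemma 2.** *Equation (1.3) has a smooth positive increasing solution $u$ on $(0,1]$ with $u(1/4)=3/4$, and $c_*=\sqrt{u(1)/2}$ lies in $(1.85,1.91)$. There is a continuous function $T$ on the quadrant $Y,\rho\ge0$ that vanishes on its boundary and has the following properties inside it: $T$ is smooth and strictly concave, $T_Y>0$, $T_\rho>0$, equation (3.2) holds, and $T(Y,\rho)\uparrow c_*\sqrt\rho$ as $Y\to\infty$.*

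**Proof.** The system

$$\dot s=u-4s(1-s),\qquad\dot u=4u(4s-1)$$

has a saddle at $(1/4,3/4)$ with eigenvalues $-1\pm\sqrt{13}$. Its unstable curve has slope $1+\sqrt{13}$ there, whereas the parabola $u=4s(1-s)$ has slope $2$.

The right branch therefore starts above the parabola, where both coordinates increase. It cannot return to the parabola, since the field points vertically upward there for $1/4<s<1$. There is no equilibrium with $s>1/4$, $u>0$, and $du/ds\le24$ when $u\ge2$, $s\le1$. Hence this branch reaches $s=1$ at a finite height.

The left branch starts below the parabola, where both coordinates decrease. It stays between the parabola, on which the field points downward, and the invariant line $u=0$. It therefore tends to $(0,0)$. Along it, $u=e^{-4t+o(t)}$ and $\dot s\le u-3s$. Thus $s=O(e^{-3t})$ and $s^2/u\to0$. The two branches and the saddle form the graph of $u$.

Define

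$$\Theta(s)=\frac{u+4s(1-s)}{2\sqrt u},\qquad T(Y,\rho)=\sqrt{2\rho}\;\Theta(s),\qquad s=\frac Y{Y+\rho}.$$

Then $\Theta(0+)=0$ and $\sqrt2\,\Theta(1)=c_*$, and (1.3) gives $\Theta'=u^{-1/2}$. Consequently,

$$T_Y=\frac{\rho\sqrt{2\rho}}{(Y+\rho)^2\sqrt u},\qquad T_\rho=\frac{\sqrt u}{2\sqrt{2\rho}} .$$

This proves all the assertions about $T$ except concavity.

The ratio $T_\rho/T_Y=u/(4(1-s)^2)$ increases strictly with $s$. Hence the curve $T=1$ is the graph of a decreasing strictly convex function $Y(\rho)$. The function $T^2$ is homogeneous of degree one, so it is concave, and its concavity inequality is strict for nonproportional points. Its square root is therefore strictly concave.

To estimate $c_*$, put $X=2s-1/2$ and $V=u-3/4$. Then

$$V'(V-X+X^2)-X(3+4V)=0,\qquad V(0)=0,\qquad \frac{23}{10}<V'(0)=\frac{1+\sqrt{13}}2<\frac73 .$$

Substituting $aX+bX^2$ for $V$ in the left-hand side of this equation gives

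$$X\bigl[a^2-a-3+(3ab-3a-2b)X+2b(b-1)X^2\bigr].$$

For $(a,b)=(7/3,4/3)$ the bracket equals $(1-3X+8X^2)/9>0$. For $(a,b)=(23/10,6/5)$ it equals $-0.01-1.02X+0.48X^2$, which is negative on $[0,3/2]$. Thus $V$ starts between these two parabolas and cannot meet either on $(0,3/2]$. At $X=3/2$ we get $6.9<u(1)<7.25$, and the bounds on $c_*$ follow. $\square$

## 4. FINITE CONVERGENCE OF A LEVEL PROCESS

The process keeps a finite list of trial values for $f^*$ and estimates the remaining time for each of them. Three of its ingredients are borrowed. Projection onto level sets of a piecewise linear model comes from the level method [15]; distances to such sets serve as certificates under growth conditions in [16]. Choosing the next move from the worst case compatible with the stored data is the principle of [17]. The trial values are combined by the quadratic potential of Blackwell's approachability theorem [18].

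Fix $0<\varepsilon<1/4$ and rescale the problem so that

$$R=1-\varepsilon,\qquad\gamma=1+\varepsilon,\qquad L=K\frac{1+\varepsilon}{1-\varepsilon}.$$

Put

$$\tau=\tfrac14T(\varepsilon^2,\varepsilon^2),\qquad D=\{(Y,\rho):T(Y,\rho)\ge\tau,\ Y\le\varepsilon^{-2},\ \rho\le1\}.$$

By Lemma 2, $D$ is a compact convex subset of the open quadrant. Two more positive parameters, $\delta<\min\{\tau,\varepsilon^2\}$ and $h<\tau^2$, will be chosen small, in this order. They depend only on $\varepsilon$.

We begin by applying Lemma 1 with $\lambda=1$, $y=z=x^0$, $m=\lceil\varepsilon\sqrt L\rceil$. This gives $v_1\in Q$ such that

$$f(v_1)\le\psi(x)+\varepsilon^{-2}|x-x^0|^2,\qquad x\in P. \tag{4.1}$$

The inequality remains true at all later moments. In particular, the grid

$$\Gamma=\{f(v_1)-i\delta:\ i=0,1,\dots,\lfloor\varepsilon^{-2}/\delta\rfloor\}$$

meets the interval $[f^*,f^*+\delta]$.

The current point is stored as a convex combination $y=\sum_{i\ge1}\omega_iv_i$ of points of $Q$. Initially $y=v_1$, and $f(y)$ will never increase. We also put $v_0=x^0$.

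For real $\theta$, let $S(\theta)=\{x\in P:\psi(x)\le\theta\}$. If this set is nonempty, let $p_i(\theta)$ be the projection of $v_i$ onto it and let $d_i(\theta)=|v_i-p_i(\theta)|$. Define

$$M(\theta,\rho)=\sum_{i\ge1}\omega_i\sqrt{d_i(\theta)^2+\rho^2},\qquad Y(\theta,\rho)=f(y)-\theta-M(\theta,\rho).$$

These quantities are computed from stored data alone. Call $\rho\ge0$ *admissible* for $\theta$ if

$$S(\theta)\ne\varnothing,\qquad d_0(\theta)^2+\rho^2\le1,\qquad Y(\theta,\rho)\ge0 .$$

In that case (4.1) gives $Y+M\le\varepsilon^{-2}$.

Let $\Psi(\theta)$ be the largest of $\tau$ and the numbers $T(Y(\theta,\rho),\rho)$ with admissible $\rho$. Then $\tau\le\Psi\le c_*$. If $\Psi(\theta)>\tau$, fix a maximizer $\rho_\theta$ and put $Y_\theta=Y(\theta,\rho_\theta)$, so that $w_\theta=(Y_\theta,\rho_\theta)\in D$. Using (3.2), we write

$$U_\theta=Y_\theta+\rho_\theta,\qquad\kappa_\theta=\frac{T_\rho(w_\theta)}{2\rho_\theta T_Y(w_\theta)}=\frac1{(2U_\theta T_Y(w_\theta))^2}, \tag{4.2}$$

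$$\beta_i(\theta)=\frac{\omega_i}{2\kappa_\theta\sqrt{d_i(\theta)^2+\rho_\theta^2}}\quad(i\ge1),\qquad\beta_0(\theta)=1-\sum_{i\ge1}\beta_i(\theta).$$

The derivative of $\rho\mapsto T(Y(\theta,\rho),\rho)$ at $\rho_\theta$ equals $\beta_0(\theta)T_\rho(w_\theta)$. Since $Y_\theta,\rho_\theta>0$, maximality implies that

$$\beta_0(\theta)\ge0,\qquad\beta_0(\theta)\bigl(1-d_0(\theta)^2-\rho_\theta^2\bigr)=0. \tag{4.3}$$

Let $t_j=c_*-(1-2\varepsilon)jh$, and let $J$ be the largest integer with $t_J\ge2\tau$. Stage $j=0,\dots,J-1$ of the process consists of the following operations.

1. For $\theta\in\Gamma$ compute the *excess* $E(\theta)=\max\{0,\Psi(\theta)-t_j\}$. Call $\theta$ *active* if $E(\theta)>0$. If no value is active, pass to the next stage.

2. Give the active values weights $\mu_\theta$ with sum one, proportional to $E(\theta)T_Y(w_\theta)$. Let $\bar\kappa$ be the least $\kappa_\theta$ among them. Apply Lemma 1 to the current $y$ with
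$$z=\sum_\theta\mu_\theta\sum_{i\ge0}\beta_i(\theta)p_i(\theta),\qquad\lambda=2(1-\varepsilon)h\sqrt{\bar\kappa},\qquad m=\lceil h\sqrt L\rceil. \tag{4.4}$$

3. If $f(\hat y)\le f(y)$, replace $y$ by $\hat y$: multiply the old weights by $1-\lambda$ and append $v$ with weight $\lambda$. Otherwise keep $y$ and its representation. In both cases keep the new $P$ and $\psi$.

After the last stage, run the restart process from $y$ with $r=3\varepsilon$.

**Theorem 1.** *Let $f$ be convex with an $L$-Lipschitz gradient on $\mathbb R^n$, let $Q$ be closed and convex, and let the nonempty solution set of (2.1) satisfy (2.2). For each $\varepsilon\in(0,1/4)$ there are $\delta$ and $h$, depending only on $\varepsilon$, for which the process above returns a point of $X^*$ in at most*

$$\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\left(\frac{c_*}{1-2\varepsilon}+\varepsilon+4\sqrt{3\varepsilon}\right)\sqrt K+C_\varepsilon\log(2+K) \tag{4.5}$$

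*steps, where $C_\varepsilon$ depends only on $\varepsilon$. In particular, $\limsup_{K\to\infty}N(K)/\sqrt K\le c_*$.*

**Proof.** The letter $C$ denotes constants depending only on $\varepsilon$. The symbols $o(1)$ and $o(h)$ refer to $h\to0$ with $\varepsilon$ fixed; they are uniform in the problem, the stage and $\theta$. Primes mark quantities at the end of a stage. By compactness of $D$, we have $\lambda\le Ch\le1/2$ for small $h$.

*Step 1: $\Psi$ can rise only slowly.* A stage with no active value does not change $\Psi$, so consider any other stage. Put $\Delta f=f(y')-f(y)$. Then $\Delta f\le0$ and $\Delta f\le f(\hat y)-f(y)$.

Suppose that $\Psi'(\theta)>\tau$, and let $w'=(Y',\rho')\in D$ be the new maximizing pair. For the old points $v_i$, put $\xi_i=|p_i'(\theta)-p_i(\theta)|$. Since $S'(\theta)\subset S(\theta)$, the projection inequality gives

$$d_i'^2\ge d_i^2+\xi_i^2. \tag{4.6}$$

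Whether or not $\hat y$ is accepted,

$$M'(\theta,\rho')\ge(1-\lambda)\sum_{i\ge1}\omega_i\sqrt{d_i'^2+\rho'^2}+\lambda\rho' .$$

Hence $M(\theta,\rho')\le2\varepsilon^{-2}$ and

$$Y'\le Y(\theta,\rho')+\Delta f+\lambda\bigl(M(\theta,\rho')-\rho'\bigr)-G, \tag{4.7}$$

where

$$G=(1-\lambda)\sum_{i\ge1}\omega_i\Bigl(\sqrt{d_i^2+\rho'^2+\xi_i^2}-\sqrt{d_i^2+\rho'^2}\Bigr)\ge0 .$$

In particular, $Y(\theta,\rho')\ge Y'-Ch>0$, so $\rho'$ was admissible before the stage. Since $T$ increases in $Y$ and is Lipschitz near $D$,

$$\Psi'(\theta)\le\Psi(\theta)+Ch. \tag{4.8}$$

This also holds when $\Psi'(\theta)=\tau$.

*Step 2: the active values have nearly equal $\kappa_\theta$.* Assume that at the beginning of a stage

$$E(\theta)\le\delta\quad\text{for all }\theta\in\Gamma. \tag{4.9}$$

Let $\theta_1,\theta_2$ be active, and let $(\tilde Y,\tilde\rho)$ be the midpoint of $w_{\theta_1}$ and $w_{\theta_2}$. Let $\theta$ be the least point of $\Gamma$ not below $(\theta_1+\theta_2)/2$.

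The functions $d_i(\cdot)$ are convex and nonincreasing, so $M$ is jointly convex and nonincreasing in $\theta$. It follows that $d_0(\theta)^2+\tilde\rho^2\le1$ and $Y(\theta,\tilde\rho)\ge\tilde Y-\delta$, which is positive for small $\delta$. Therefore

$$T(\tilde Y-\delta,\tilde\rho)\le\Psi(\theta)\le t_j+\delta\le\tfrac12\bigl(T(w_{\theta_1})+T(w_{\theta_2})\bigr)+\delta .$$

Strict concavity of $T$ and compactness of $D$ now force $|w_{\theta_1}-w_{\theta_2}|$ to tend to zero with $\delta$, uniformly. We fix $\delta$ so small that (4.9) implies

$$\bar\kappa\ge(1-\varepsilon)\kappa_\theta\quad\text{for all active }\theta. \tag{4.10}$$

*Step 3: the change of $\Psi$ at one active value.* Call a stage *regular* if $\Psi'(\theta)\ge\Psi(\theta)-\sqrt h$ for every active $\theta$. Fix such a stage and an active $\theta$. Then $\Psi'(\theta)>\tau$, so (4.6) and (4.7) apply. For the moment we omit the subscript $\theta$ and evaluate the derivatives of $T$ at $w=(Y,\rho)$.

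Concavity of $Y(\theta,\cdot)$ gives

$$Y(\theta,\rho')\le Y-2\kappa\rho(1-\beta_0)(\rho'-\rho).$$

If $\beta_0>0$, then (4.3) and (4.6) give $2\rho(\rho'-\rho)\le\rho'^2-\rho^2\le-\xi_0^2$. Combining these facts with (4.7) and the concavity of $T$, we obtain

$$\begin{aligned}\frac{\Psi'-\Psi}{T_Y}&\le Y'-Y+2\kappa\rho(\rho'-\rho)\\&\le\Delta f+\lambda\bigl(M(\theta,\rho')-\rho'\bigr)-G-\kappa\beta_0\xi_0^2 .\end{aligned} \tag{4.11}$$

The left side is at least $-C\sqrt h$, and the first two terms of the last line add up to at most $Ch$. Consequently,

$$T(w)+\langle\nabla T(w),w'-w\rangle-T(w')\le C\sqrt h,\qquad G+\kappa\beta_0\xi_0^2\le C\sqrt h. \tag{4.12}$$

The first expression is continuous on $D\times D$ and positive off the diagonal. Hence $|w'-w|=o(1)$.

Let $r_0>0$ be the least value of $\rho$ on $D$, and put $\varphi(\xi)=2r_0(\sqrt{r_0^2+\xi^2}-r_0)$. This function is convex and increasing for $\xi\ge0$. It satisfies $\varphi(\xi)\le\xi^2$, and $\varphi(\xi)/\xi^2\to1$ as $\xi\to0$. Moreover,

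$$\sqrt{r^2+\xi^2}-r\ge\varphi(\xi)/(2r)\qquad(r\ge r_0).$$

Apply this with $r=\sqrt{d_i^2+\rho'^2}$, and then use $\rho'=\rho+o(1)$ and Jensen's inequality. We get

$$G+\kappa\beta_0\xi_0^2\ge(1-o(1))\,\kappa\,\varphi(\bar\xi_\theta),\qquad\bar\xi_\theta=\sum_{i\ge0}\beta_i\xi_i .$$

By (4.12), $\bar\xi_\theta=o(1)$, so $\varphi(\bar\xi_\theta)$ may be replaced here by $\bar\xi_\theta^2$. Also, $M(\theta,\cdot)$ is 1-Lipschitz, and $M(\theta,\rho_\theta)-\rho_\theta=f(y)-\theta-U_\theta$. Thus (4.11) becomes

$$\frac{\Psi'(\theta)-\Psi(\theta)}{T_Y(w_\theta)}\le\Delta f+\lambda(f(y)-\theta)-\lambda U_\theta-(1-o(1))\kappa_\theta\bar\xi_\theta^2+o(h). \tag{4.13}$$

*Step 4: averaging over the active values.* Consider a regular stage that has active values and satisfies (4.9). The point

$$x=\sum_\theta\mu_\theta\sum_{i\ge0}\beta_i(\theta)p_i'(\theta)$$

belongs to $P'$. By convexity, $\psi'(x)\le\sum\mu_\theta\theta$ and $|x-z|^2\le\sum\mu_\theta\bar\xi_\theta^2$. Substituting $x$ in (2.6) and using (4.4), we find

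$$\Delta f+\lambda\sum_\theta\mu_\theta(f(y)-\theta)\le(1-\varepsilon)^2(1+Ch)\,\bar\kappa\sum_\theta\mu_\theta\bar\xi_\theta^2 .$$

Now average (4.13) with the weights $\mu_\theta$. Since $\bar\kappa\le\kappa_\theta$, the terms containing $\bar\xi_\theta^2$ have a nonpositive sum for small $h$. By (4.2) and (4.10),

$$\lambda U_\theta T_Y(w_\theta)=(1-\varepsilon)h\sqrt{\bar\kappa/\kappa_\theta}\ge(1-\tfrac32\varepsilon)h .$$

Finally, $\mu_\theta/T_Y(w_\theta)$ is proportional to $E(\theta)$. For small $h$ we conclude that

$$\sum_{\theta\in\Gamma}E(\theta)\Delta_\theta\le0,\qquad\text{where }\Delta_\theta=\Psi'(\theta)-\Psi(\theta)+(1-2\varepsilon)h. \tag{4.14}$$

*Step 5: the excesses stay small.* At every stage, $\Delta_\theta\le Ch$ by (4.8). There are at most $C/h$ stages and $\Psi$ is bounded. So for each $\theta$ the sum of $|\Delta_\theta|$ over all stages is at most $C$. In particular, at most $C|\Gamma|/\sqrt h$ stages are irregular.

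The quantity $W=\sum_{\theta\in\Gamma}E(\theta)^2$ is initially zero, and the next excess satisfies $E'(\theta)\le\max\{0,E(\theta)+\Delta_\theta\}$. An irregular stage therefore increases $W$ by at most $C|\Gamma|h$.

At a regular stage and for small $h$, we have $|\Delta_\theta|\le\sqrt h$ for active $\theta$ and $\Delta_\theta\le\sqrt h$ for the others. If (4.9) holds, then (4.14), which is trivial when no value is active, gives

$$W'-W\le\sqrt h\sum_{\theta\in\Gamma}|\Delta_\theta| .$$

Thus $W\le C|\Gamma|^2\sqrt h$ whenever (4.9) has held at all earlier stages. The size of $\Gamma$ does not depend on $h$, so we can choose $h$ to make this bound at most $\delta^2$. By induction, (4.9) holds throughout, including after the last stage.

*Step 6: the final point.* After the last stage, $\Psi\le t_J+\delta<4\tau$ on $\Gamma$. Take $\theta\in\Gamma\cap[f^*,f^*+\delta]$. Then $X^*\subset S(\theta)$, so $d_i(\theta)\le d(v_i)$ and $d_0(\theta)^2+\varepsilon^4\le1$. By (2.4),

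$$f(y)-f^*\ge\ell(y)=\sum_{i\ge1}\omega_i\ell(v_i)\ge(1+\varepsilon)\sum_{i\ge1}\omega_id_i(\theta).$$

Hence

$$Y(\theta,\varepsilon^2)\ge\frac{\varepsilon}{1+\varepsilon}(f(y)-f^*)-\delta-\varepsilon^2\ge\varepsilon d(y)-2\varepsilon^2 .$$

If $d(y)\ge3\varepsilon$, this would give $\Psi(\theta)\ge T(\varepsilon^2,\varepsilon^2)=4\tau$. So $d(y)<3\varepsilon$, and the restart process returns a solution.

The initial series takes at most $\varepsilon\sqrt L+3$ steps. The stages take at most $J(h\sqrt L+3)$ steps, where $Jh\le c_*/(1-2\varepsilon)$. Adding (2.8) with $r=3\varepsilon$, we obtain (4.5). $\square$

## 5. IMPOSSIBILITY OF FASTER CONVERGENCE

We now turn a solution of (3.1) into a problem on which each gradient reveals only one new direction. Chains of this kind underlie the exact bounds of [10, 11]. Hiding a chain in a random orthonormal frame follows [19]. Smoothing a maximum of affine functions, with an added norm term to control distant queries, follows [20]. Here the feasible set must also make the minimum sharp without revealing the hidden directions. We achieve this with a convex hull of balls of decreasing radii.

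**Theorem 2.** *For each $0<c<c_*$ there is $K_0$ with the following property. Let $K\ge K_0$, let $B$ be any positive integer, and let $\varepsilon>0$. In every sufficiently high dimension there is a probability distribution on problems (2.1), (2.2) with common data $L,R,\gamma,x^0$, where $LR/\gamma=K$, such that every deterministic or randomized process making at most $c\sqrt K$ evaluations of $(f,\nabla f)$ and at most $B$ projections onto $Q$ returns a solution with probability less than $\varepsilon$. These problems have unique solutions and a common optimal value.*

**Proof.** *Step 1: the coefficients.* Choose $t_*<c_*$ and $\gamma<1$ with $c<t_*\sqrt\gamma$. Put $R=1$ and $L=\gamma K$. By Lemma 2 there is $Y_0$ with $T(Y_0,1)>t_*$. Consider the system

$$\dot Y=-\frac1{2T_Y},\qquad\dot\rho=-\frac1{2T_\rho},\qquad Y(0)=Y_0,\quad\rho(0)=1 .$$

Both coordinates decrease, and $T$ decreases at unit rate. The solution therefore stays in a compact part of the open quadrant for $0\le t\le t_*$. By (3.2), it satisfies (3.1).

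Let $N=\lfloor c\sqrt K\rfloor$ and $h=t_*/N$, so that $Lh^2\ge\gamma t_*^2/c^2>1$. Put $\rho_i=\rho(ih)$ for $i\le N$ and $\rho_{N+1}=0$. Put $Y_i=Y(ih)$ for $i<N$ and $Y_N=0$. For $0\le i\le N$ define

$$\xi_i=\sqrt{\rho_i^2-\rho_{i+1}^2},\qquad\sigma_i=\frac{\rho_i-\rho_{i+1}}{\xi_i},\qquad s_i=\frac{Y_i+\rho_i}{\xi_i}.$$

Then $s_i\ge\sigma_i$ and $s_N=\sigma_N$. As $K\to\infty$, equation (3.1) gives, uniformly for $i<N$,

$$s_i^2=(1+o(1))\frac{|\dot Y(ih)|}h,\qquad Y_i-Y_{i+1}\ge(1-o(1))\,h\,|\dot Y(ih)| .$$

The products $s_i\sigma_i=(Y_i+\rho_i)/(\rho_i+\rho_{i+1})$ remain bounded, and $|\dot Y|$ is bounded away from zero. Hence, for all large $K$,

$$L(Y_i-Y_{i+1})>s_i^2+s_{i+1}\sigma_{i+1},\qquad0\le i<N. \tag{5.1}$$

Fix such a $K$.

*Step 2: the problem.* For orthonormal vectors $e_0,\dots,e_N\in\mathbb R^n$ put

$$q_j=-\sum_{i<j}\xi_ie_i\quad(j\le N+1),\qquad g_j=\sum_{i<j}\sigma_ie_i+s_je_j\quad(j\le N).$$

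Let $x^0=q_0=0$, $x^*=q_{N+1}$, and $\sigma=g_N=\sum_i\sigma_ie_i$. Then

$$\langle\sigma,q_j-x^*\rangle=|q_j-x^*|=\rho_j .$$

Let $Q_j$ be the convex hull of the closed balls with centers $q_i$ and radii $(N+1-i)\zeta$, where $0\le i\le j$. Put $Q=Q_{N+1}$. Since $\gamma<1$, we can take $\zeta>0$, independent of $n$ and the frame, so small that every ball lies in the convex cone

$$\{x:\langle\sigma,x-x^*\rangle\ge\gamma|x-x^*|\}. \tag{5.2}$$

Then $Q$ lies in this cone too.

Next put $y^*=x^*-\sigma/L$, $\Lambda=2\max_i|g_i|$, and $a_i(y)=\langle g_i,y-y^*\rangle$. Define

$$\Phi_j(y)=\max\bigl\{\Lambda(|y|-|y^*|),\,a_0(y),\dots,a_j(y)\bigr\},$$

$$f_j(x)=\min_y\Bigl\{\Phi_j(y)+\frac L2|y-x|^2\Bigr\},\qquad f=f_N. \tag{5.3}$$

Each $f_j$ is a Moreau envelope. It is convex and has the $L$-Lipschitz gradient $L(x-y)$, where $y$ is the minimizer in (5.3).

Since $\Phi_N(y^*)=0$ and $\sigma\in\partial\Phi_N(y^*)$, we have $\nabla f(x^*)=\sigma$ and $f(x^*)=|\sigma|^2/(2L)$. By (5.2), $x^*$ is the unique solution and (2.2) holds. The optimal value does not depend on the frame, and neither do the numbers $|y^*|$, $\Lambda$, $\langle g_i,y^*\rangle$. Thus $Q_j$ depends only on $e_0,\dots,e_{j-1}$, and $f_j$ only on $e_0,\dots,e_j$.

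*Step 3: later directions remain hidden.* We claim that there is $\eta\in(0,\xi_N)$, independent of $n$ and the frame, such that for $0\le j\le N$ the condition

$$|\langle x,e_i\rangle|\le\eta|x|\qquad(j\le i\le N) \tag{5.4}$$

implies

$$\pi_Q(x)=\pi_{Q_j}(x),\qquad f(x)=f_j(x),\qquad\nabla f(x)=\nabla f_j(x). \tag{5.5}$$

The first equality is clear for $x\in Q_j$, so let $x\notin Q_j$ and $p=\pi_{Q_j}(x)$. The set $Q_j$ is a union of balls of radius at least $\zeta$ with centers in $\operatorname{conv}\{q_0,\dots,q_j\}$. Let $q$ be the center of one that contains $p$. Then $x-p$ is a positive multiple of $\nu=(x-q)/|x-q|$. Since $|q|\le1$ and $q\perp e_i$ for $i\ge j$, small $\eta$ gives

$$|\langle\nu,e_i\rangle|\le\eta(1+1/\zeta)\le\zeta\qquad(i\ge j).$$

When we pass from the $i$th ball to the next, with $i\ge j$, the maximum of $\langle\nu,\cdot\rangle$ over the ball changes by $-\xi_i\langle\nu,e_i\rangle-\zeta\le0$. Therefore $p$ maximizes $\langle\nu,\cdot\rangle$ over all of $Q$, and $p=\pi_Q(x)$.

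For the other two equalities, let $y$ be the minimizer defining $f_j(x)$. Since $\Phi_N\ge\Phi_j$, it suffices to show that $\Phi_N(y)=\Phi_j(y)$. If $|y|\ge3|y^*|$, the norm term dominates every $a_i(y)$ and we are done.

Otherwise $|x|\le3|y^*|+\Lambda/L$. The norm term is inactive at the origin, so the optimality condition for $y$ has the form

$$(1+\vartheta)y=x-g/L,\qquad\vartheta\ge0,\quad g\in\operatorname{conv}\{0,g_0,\dots,g_j\}.$$

Hence $\langle y,e_j\rangle\ge-s_j/L-O(\eta)$, and $\langle y,e_i\rangle=O(\eta)$ for $i>j$. The implied constants do not depend on $n$ or the frame. For $j\le i<N$ we have $g_i-g_{i+1}=(s_i-\sigma_i)e_i-s_{i+1}e_{i+1}$, and so

$$\begin{aligned}a_i(y)-a_{i+1}(y)&\ge(s_i-\sigma_i)\Bigl(\xi_i-\frac{s_i-\sigma_i}L\Bigr)-s_{i+1}\Bigl(\xi_{i+1}+\frac{\sigma_{i+1}}L\Bigr)-O(\eta)\\&\ge Y_i-Y_{i+1}-\frac{s_i^2+s_{i+1}\sigma_{i+1}}L-O(\eta).\end{aligned}$$

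By (5.1), this is positive for small $\eta$. Thus $a_i(y)\le a_j(y)$ for $i>j$, which proves (5.5).

*Step 4: a random frame.* Choose $(e_0,\dots,e_N)$ uniformly among orthonormal frames. Run the given process with modified answers: when $j$ evaluations have already been made, answer a request for a projection using $Q_j$, and a request for an evaluation using $f_j$.

In this run, a point $x$ queried or returned after $j$ evaluations depends only on $e_0,\dots,e_{j-1}$ and on the random choices of the process. Conditionally on these, each $e_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $n-j$. The conditional mean of $\langle x,e_i\rangle^2$ is therefore at most $|x|^2/(n-N)$. By Markov's inequality, the probability that (5.4) fails at some queried or returned point is at most

$$\frac{(N+B+1)(N+1)}{\eta^2(n-N)},$$

which is less than $\varepsilon$ for large $n$.

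If there is no failure, (5.5) shows that the modified run coincides with the run on $(f,Q)$. Its output $x$ then satisfies $|\langle x,e_N\rangle|\le\eta|x|$. But $|x^*|=1$ and $|\langle x^*,e_N\rangle|=\xi_N>\eta$, so $x\ne x^*$. $\square$

Taking $B=\lfloor c\sqrt K\rfloor$ in Theorem 2, we get $N(K)>c\sqrt K$ for every $c<c_*$ and all large $K$. Together with Theorem 1 and Lemma 2, this proves (1.2).

## LITERATURE CITED

1. A.S. Antipin, *Differential Equations*, **30**, No. 11, 1703–1713 (1994).

2. B.T. Polyak, *Introduction to Optimization* [in Russian], Moscow (1983).

3. J.V. Burke and M.C. Ferris, *SIAM J. Control Optim.*, **31**, No. 5, 1340–1359 (1993).

4. A.S. Nemirovskii and Yu.E. Nesterov, *Zh. Vychisl. Mat. Mat. Fiz.*, **25**, No. 3, 356–369 (1985).

5. V. Roulet and A. d'Aspremont, *SIAM J. Optim.*, **30**, No. 1, 262–289 (2020).

6. J. Renegar and B. Grimmer, *Found. Comput. Math.*, **22**, 211–256 (2022).

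7. D. Kim and J.A. Fessler, *Math. Program.*, **159**, 81–107 (2016).

8. U. Jang, S. Das Gupta, and E.K. Ryu, Preprint arXiv:2305.15704 (2023).

9. H. Kim, E.K. Ryu, and S. Das Gupta, Preprint arXiv:2608.07407 (2026).

10. Y. Drori, *J. Complexity*, **39**, 1–16 (2017).

11. Y. Drori and A. Taylor, *J. Complexity*, **68**, 101590 (2022).

12. M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A.B. Taylor, Preprint arXiv:2605.22929 (2026).

13. N. Yudin and A. Gasnikov, Preprint arXiv:2612.00355 (2026).

14. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Boston (2004).

15. C. Lemaréchal, A. Nemirovskii, and Yu. Nesterov, *Math. Program.*, **69**, 111–147 (1995).

16. L. Jiang, K. Tang, and Z. Zhang, Preprint arXiv:2607.11878 (2026).

17. B. Grimmer, K. Shu, and A.L. Wang, *Beyond Minimax Optimality: A Subgame Perfect Gradient Method*, Preprint (2024).

18. D. Blackwell, *Pacific J. Math.*, **6**, No. 1, 1–8 (1956).

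19. B. Woodworth and N. Srebro, Preprint arXiv:1605.08003 (2016).

20. J. Diakonikolas and C. Guzmán, *J. Mach. Learn. Res.*, **21**, No. 5, 1–31 (2020).
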